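# The Constant Mann Weights for Which a Hybrid Subgradient Algorithm Converges Strongly Can Form Any $G_\delta$ Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how strong convergence of the hybrid subgradient algorithm of Anh and Muu depends on a constant Mann weight. For every admissible sequence of step sizes and every $G_\delta$ set $E\subseteq[0,1)$, we construct a problem on which the algorithm converges strongly from every starting point if and only if the weight belongs to $E$. The problem is given by a nonexpansive mapping and a compact, strictly monotone linear operator in a separable Hilbert space. No other sets occur for solvable problems with a Lipschitz monotone operator in such a space, as long as the step normalization is inactive. In particular, the value $1/2$ singled out in the original convergence theorem can be the only constant weight that fails.

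**AMS 2020 Mathematics subject classification:** 47J25, 47J26, 65K15, 90C33.

**Keywords.** Equilibrium problem, nonexpansive mapping, Mann iteration, strong convergence, counterexample.

## 1 Introduction

Throughout, $C$ is a nonempty closed convex set in a real Hilbert space $\mathcal H$, and $T:C\to C$ is *nonexpansive*, that is,
$$\|T(x)-T(y)\|\le\|x-y\|,\quad\forall x,y\in C.$$
Given a real bifunction $f$ vanishing on the diagonal of $C\times C$, the associated equilibrium problem reads
$$\text{find } x^*\in C \text{ with } f(x^*,y)\ge0 \text{ for every } y\in C. \qquad EP(C,f)$$
Problem $P(C,f,T)$ asks for a solution of $EP(C,f)$ that also lies in the fixed point set $Fix(T)$. We write $S$ for the set of such points.

Anh and Muu [1] combined the subgradient method of Santos and Scheimberg [16] with a Mann step. Starting from $x^0\in C$, their algorithm computes
$$\begin{cases}w^k\in\partial_{\epsilon_k}f(x^k,\cdot)(x^k),\qquad \alpha_k=\beta_k/\max\{\lambda_k,\|w^k\|\},\\ y^k=P_C(x^k-\alpha_kw^k),\qquad x^{k+1}=\delta_kx^k+(1-\delta_k)T(y^k),\end{cases}\tag{1.1}$$
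where $P_C$ is the metric projection. Theorem 3.1 of [1] asserts strong convergence under the unusual requirement $\delta_k\to1/2$ on the weights.

That assertion cannot hold as stated. For $f=0$ and $\delta_k=1/2$ it is contradicted by the example of Genel and Lindenstrauss [9]. The gap occurs after formula (3.15) of [1], where a projection inequality valid for points of $S$ is applied to $T(y^k)$. There remains the question raised by the requirement itself: on a given problem, which weights lead to strong convergence, and is $1/2$ in any way preferable to the others?

Some information is available for $f=0$. Every constant weight in $(0,1)$ gives strong convergence when $T$ is odd [2], and variable weights are treated in [3] for linear $T$. Results that transfer strong convergence between discrete schemes and continuous flows are surveyed in [14]. On the negative side, strong convergence can fail for the proximal point method [10], alternating projections [11] and the Douglas–Rachford method [8]. Recently, Bauschke and Tung gave much simpler counterexamples [5, 6], as well as one that defeats FISTA for all nonnegative momentum parameters at once [7]. These examples establish failure. To our knowledge, there is no earlier example in which a prescribed set of weights succeeds from every starting point while all the other weights fail.

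In this paper we realize every $G_\delta$ subset of $[0,1)$, that is, every countable intersection of relatively open sets, as the set of constant weights for which (1.1) converges strongly from every starting point. The construction works for all step sizes allowed in [1]. It uses $f(x,y)=\langle Fx,y-x\rangle$ with a compact, strictly monotone linear operator $F$, and it meets all the assumptions of [1] on the data. Thus the algorithm may succeed for every constant weight except $1/2$, or only when the Mann averaging is omitted, or exactly for the irrational weights. The result is best possible for Lipschitz monotone operators in separable spaces when the normalization in (1.1) is inactive. For a fixed starting point, $G_\delta$ sets are the exact answer in the whole class of [1], provided that the subgradients are selected continuously.

Section 2 contains the assumptions and three lemmas. Section 3 gives the main theorem and its proof.

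## 2 Preliminaries

Strong and weak convergence are denoted by $\to$ and $\rightharpoonup$, and $|\cdot|$ is the Euclidean norm. We use two classical facts (see [4]). By Kirszbraun's theorem, a nonexpansive mapping from a subset of $\mathcal H$ into $\mathcal H$ has a nonexpansive extension to $\mathcal H$. By the demiclosedness principle, $x^k\in C$, $x^k\rightharpoonup x$ and $x^k-T(x^k)\to0$ imply $x\in Fix(T)$.

In [1], $f$ is defined on $\Delta\times\Delta$ for an open convex set $\Delta\supseteq C$, and the following is assumed.

$A_1$. $f(x,\cdot)$ is convex on $C$ and vanishes at $x$, for all $x\in C$;

$A_2$. $\partial_\epsilon f(x,\cdot)(x)\ne\emptyset$ for all $x\in C$ and $\epsilon>0$;

$A_3$. If $x^*$ solves $EP(C,f)$ and $y\in C$, then $f(y,x^*)\le0$, and $y$ solves $EP(C,f)$ whenever $f(y,x^*)=f(x^*,y)=0$;

$A_4$. The functions $f(\cdot,y)$, $y\in C$, are weakly upper semicontinuous on $\Delta$;

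$A_5$. $S\ne\emptyset$.

We fix nonnegative parameters as in [1]:
$$0<\underline\lambda<\lambda_k<\overline\lambda,\quad\beta_k>0,\quad\sum_k\beta_k=\infty,\quad\sum_k\beta_k^2<\infty,\quad\sum_k\beta_k\epsilon_k<\infty.\tag{2.1}$$
From now on the weight is constant, $\delta_k=\delta\in[0,1)$, and $c:=1-\delta$. Let $E(x^0)$ be the set of weights for which the sequence (1.1) issued from $x^0$ converges strongly to a point of $S$. A weight is called *good* if it belongs to $E(x^0)$ for every $x^0\in C$.

Our examples lie in the following class.

$B_1$. $\Delta=\mathcal H$ and $f(x,y)=\langle F(x),y-x\rangle$, where $F:\mathcal H\to\mathcal H$ is monotone and $L$-Lipschitz;

$B_2$. $\|F(x)\|\le\underline\lambda$ for all $x\in C$;

$B_3$. $S\neq\emptyset$.

Here $f(x,\cdot)$ is affine on $\mathcal H$, so its only $\epsilon$-subgradient is $F(x)$. By $B_2$, the normalization is inactive: $\alpha_k=b_k:=\beta_k/\lambda_k$. Hence (1.1) becomes
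$$x^{k+1}=\Psi_k(x^k),\qquad\Psi_k(x):=\delta x+c\,T\big(P_C(x-b_kF(x))\big).\tag{2.2}$$
Monotonicity shows that $I-b_kF$ is $(1+L^2b_k^2)^{1/2}$-Lipschitz. Thus $\Psi_k$ is $(1+L^2b_k^2)$-Lipschitz. The products
$$\Gamma_n:=\prod_{k\ge n}(1+L^2b_k^2)$$
are finite and tend to $1$. The first lemma follows by induction.

**Lemma 2.1** *Let $U_k$, $k\ge n$, be self-mappings of a subset of a normed space, with Lipschitz constants $L_k\ge1$ whose product is at most $\Gamma$. If $x^{k+1}=U_k(x^k)$ and $\{z^k\}$ is any sequence in that subset, then*
$$\|x^m-z^m\|\le\Gamma\Big(\|x^n-z^n\|+\sum_{k=n}^{m-1}\|z^{k+1}-U_k(z^k)\|\Big),\quad m\ge n.$$

Next, put
$$p:=\inf\Big\{q\in\mathbb R:\ \sum_{k\ge1}b_kk^{-q}<\infty\Big\}.$$
By (2.1) and the Cauchy–Schwarz inequality, $0\le p\le1/2$. The second lemma extracts the number $c^{1-p}$ from the steps, however irregular they are. Its normalization near the abscissa of convergence is in the spirit of Patterson [13].

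**Lemma 2.2** *Let $R\ge1$ and $0<\eta<1$. There exist a Lipschitz function $g:\mathbb R\to[0,\eta]$ with compact support in $[R,\infty)$ and a nonincreasing function $v:[0,\infty)\to[0,\eta]$ such that $|g'|\le v$ almost everywhere on $[0,\infty)$, $\int_0^\infty v\le\eta$, and*
$$\Big|\sum_{k\ge0}c\,b_k\,g(\sigma+ck)-c^{1-p}\Big|\le\eta,\quad\forall c\in[\eta,1],\ |\sigma|\le R.\tag{2.3}$$

*Proof.* For $0<\zeta\le1/2$ let $q_1:=\max\{p-\zeta,0\}$ and $q_2:=p+\zeta$. The series $\sum b_kk^{-q}$ diverges for $q=q_1$ and converges for $q=q_2$. For $m\ge1$ define
$$\psi(t):=\min\{t^{-q_1},\,m^{q_2-q_1}t^{-q_2}\}\quad(t>0),\qquad Z:=\sum_{k\ge1}b_k\psi(k).$$
Then $Z<\infty$, and $Z\to\infty$ as $m\to\infty$ by monotone convergence.

As a function of $\log t$, the function $\log(t^p\psi(t))$ is $\zeta$-Lipschitz. Also, $(\sigma+ck)/k\to c$ uniformly in $c$ and $\sigma$. We can therefore fix $\zeta$ and $k_0\ge1$, independently of $m$, so that for $k\ge k_0$, $c\in[\eta,1]$ and $|\sigma|\le R$,
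$$\sigma+ck\ge R+1,\qquad|c\,\psi(\sigma+ck)-c^{1-p}\psi(k)|\le\tfrac\eta3\psi(k).$$
In particular $c\,\psi(\sigma+ck)\le2\psi(k)$. For $\nu>0$ set $g(t):=0$ if $t\le R$, and
$$g(t):=Z^{-1}\min\{1,t-R\}\max\{\psi(t)-\nu,0\}\quad\text{if }t>R.$$
This function has compact support, and $0\le g\le1/Z$. The left side of (2.3) is at most
$$\frac2Z\sum_{k<k_0}b_k+\frac\eta3+\frac1Z\sum_{k\ge k_0}b_k\min\{\nu,2\psi(k)\}.\tag{2.4}$$
Moreover, $|g'|$ is bounded by the nonincreasing function
$$v(t):=\frac1Z\Big(\mathbf 1_{[0,R+1]}(t)+q_1\max\{1,t\}^{-1-q_1}+\frac{q_2}m\max\{1,t/m\}^{-1-q_2}\Big),$$
for which $v\le3/Z$ and $\int v\le(R+5)/Z$. Choose $m$ so large that $Z\ge(R+5)/\eta$ and the first term of (2.4) is at most $\eta/3$. By dominated convergence, the last term is at most $\eta/3$ for small $\nu$. □

Let $e_0,e_1,e_2$ be the standard basis of $\mathbb R^3$, and let
$$X:=e_1e_0^{\top}-e_0e_1^{\top},\qquad J:=e_2e_1^{\top}-e_1e_2^{\top},\qquad D:=I-e_0e_0^{\top}.$$
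These matrices are monotone and have norm one. The matrix $e^{sJ}$ is a rotation about $e_0$, while $e^{sX}e_0=\cos s\,e_0+\sin s\,e_1$. The products of rotations in the third lemma are the Fourier synthesis technique from the control of spin ensembles [12, 15].

**Lemma 2.3** *Let $E'\subseteq(0,1]$ be a $G_\delta$ set. There exist continuous functions $h_j:[0,1]\to[-\frac18,\frac18]$ and finite lists of matrices $\mathcal N_j$, $j\ge1$, such that:*

*(i) $\sum_jh_j(r)^2=\infty$ if and only if $r\in E'$;*

*(ii) each entry of $\mathcal N_j$ is $\pm J$ or a multiple $\xi X$, and the numbers $|\xi|$ in one list add up to at most $1/8$;*

*(iii) if $\mathcal N_j=(N^{(1)},\dots,N^{(l)})$, then*
$$\big\|e^{-rN^{(l)}}\cdots e^{-rN^{(1)}}-e^{rh_j(r)X}\big\|\le2^{-j},\quad\forall r\in[0,1].$$

*Proof.* Write $E'=\bigcap_nO_n$ with decreasing, relatively open sets $O_n\subseteq[0,1]$. Then $\sum_n\mathbf 1_{O_n}$ is infinite exactly on $E'$. Each $\mathbf 1_{O_n}$ is an increasing limit, hence a countable sum, of nonnegative continuous functions. So there are continuous functions $\varphi_l$ such that $\sum_l\varphi_l^2$ is infinite exactly on $E'$.

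By the Stone–Weierstrass theorem, we may change each $\varphi_l$ by at most $2^{-l}$ to make it a cosine polynomial. This does not affect the divergence set. Neither does replacing $\varphi_l$ by $n_l^2$ copies of $\varphi_l/n_l$. Taking the integers $n_l$ large, we obtain functions $h_j$ satisfying (i), each of the form
$$h(r)=\sum_{m=0}^d\xi_m\cos(mr),\qquad\sum_m|\xi_m|\le\tfrac18.$$

Since $e^{sJ}Xe^{-sJ}+e^{-sJ}Xe^{sJ}=2(\cos s)X$, the matrices $\frac12r\xi_me^{\pm mrJ}Xe^{\mp mrJ}$ add up to $rh(r)X$. The Lie product formula, which is uniform on bounded sets of matrices, gives
$$\Big(\prod_{m,\pm}e^{\pm mrJ}\,e^{r\xi_mX/(2n)}\,e^{\mp mrJ}\Big)^n\longrightarrow e^{rh(r)X}\quad(n\to\infty)$$
uniformly on $[0,1]$. The left side is a product of factors $e^{-rN}$ with $N=\pm J$ or $N=-\xi_mX/(2n)$. For large $n$ these factors form a list satisfying (ii) and (iii). □

## 3 Convergence Analysis

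**Theorem 3.1** *Let $\mathcal H$ be separable and infinite dimensional, and let the parameters satisfy (2.1).*

*(a) For every problem satisfying $B_1$–$B_3$, the good weights form a $G_\delta$ subset of $[0,1)$.*

*(b) There exist a closed convex subset $C$ of the unit ball and a nonexpansive mapping $T:C\to C$ with the following property. For every $G_\delta$ set $E\subseteq[0,1)$ there is a compact linear operator $F$, with $\langle Fx,x\rangle>0$ for $x\ne0$, such that the problem with $f(x,y)=\langle Fx,y-x\rangle$ satisfies $A_1$–$A_5$ and $B_1$–$B_3$, has $S=\{0\}$, and:*

- *if $\delta\in E$, then $x^k\to0$ for every $x^0\in C$;*
- *if $\delta\in[0,1)\setminus E$, then $\{x^k\}$ has no strong limit for some $x^0\in C$;*
- *if $\delta\in(0,1)$, then $x^k\rightharpoonup0$ for every $x^0\in C$.*

The idea of (b) is as follows. The mapping $T$ carries a vector of $\mathbb R^3$ along a curve that tends weakly to zero. On the way, $F$ rotates this vector through angles proportional to $r=(1-\delta)^{1-p}$. In the $j$-th stage, the rotations tilt the vector away from $e_0$ by about $rh_j(r)$, and the tilted part is then damped. The vector disappears exactly when $\sum_jh_j(r)^2=\infty$.

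We divide the proof into seven claims.

**Claim 1.** Assume $A_1$–$A_5$ or $B_1$–$B_3$, and let $w^k=w_k(x^k)$ for continuous selections $w_k(x)\in\partial_{\epsilon_k}f(x,\cdot)(x)$. Then every $E(x^0)$ is a $G_\delta$ set. Moreover, (a) holds.

*Proof of Claim 1.* Under either set of assumptions, $S$ is nonempty and closed, and $f(x^k,x^*)\le0$ for $x^*\in S$. Thus $\langle w^k,x^*-x^k\rangle\le\epsilon_k$, and
$$\|x^{k+1}-x^*\|^2\le\delta\|x^k-x^*\|^2+c\|x^k-\alpha_kw^k-x^*\|^2\le\|x^k-x^*\|^2+s_k,\tag{3.1}$$
where $s_k:=2\beta_k\epsilon_k/\underline\lambda+\beta_k^2$ is summable. Consequently
$$V_k(\delta):=\operatorname{dist}(x^k,S)^2+\sum_{i\ge k}s_i$$
is nonincreasing in $k$. It is also continuous in $\delta$. By (3.1), $\|x^m-x^k\|\le2\sqrt{V_k(\delta)}$ for $m\ge k$. Hence $\delta\in E(x^0)$ if and only if $V_k(\delta)\to0$, and
$$E(x^0)=\bigcap_{m\ge1}\bigcup_{k\ge0}\{\delta:\ V_k(\delta)<1/m\}$$
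is a $G_\delta$ set.

Under $B_1$–$B_3$, the function $x^0\mapsto\lim_k\operatorname{dist}(x^k,S)$ is $\Gamma_0$-Lipschitz by Lemma 2.1. So the set of good weights is the intersection of the sets $E(x^0)$ over a countable dense subset of $C$. This proves (a).

We turn to (b). Fix $\mu>0$ with $2\mu\le\min\{1,\underline\lambda\}$ and $\mu b_k\le1/4$ for all $k$. Put $\eta_i:=\mu2^{-i}$ and $R_1:=1$. Recursively, let $g_i,v_i$ be given by Lemma 2.2 for $(R_i,\eta_i)$, and choose $R_{i+1}\ge R_i+1$ with $\operatorname{supp}g_i\subset[R_i,R_{i+1})$. For $t\ge0$ define
$$\theta(t):=\Big((1+t)^{-2}+\sum_{i\ge1}v_i(t)\Big)^{1/2},\qquad u(t):=\int_0^t\theta.$$
The function $\theta$ is positive, nonincreasing, at most $2$, and square integrable but not integrable. Thus $\theta(t)\to0$, and $u$ is a concave increasing bijection of $[0,\infty)$.

We identify $\mathcal H$ with $L^2([0,\infty);\mathbb R^3)$. Take a smooth function $\omega\ge0$ on $\mathbb R$ that is supported in $[0,1]$, symmetric about $1/2$, nonincreasing on $[1/2,\infty)$, and satisfies $\int\omega^2=1$. For $s\ge0$ write $W(s):=\omega(\cdot-s)$, so that $aW(s)\in\mathcal H$ for $a\in\mathbb R^3$. Let
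$$\Lambda:=\Big\{a\in\mathbb R^3:\ a_0\ge\sqrt{a_1^2+a_2^2}\Big\},\qquad C:=\overline{\operatorname{conv}}\{aW(s):\ a\in\Lambda,\ |a|\le1,\ s\ge0\}.$$
As in [9, 5], we prescribe $T$ along a curve and then apply Kirszbraun's theorem. The use of a curve with translation invariant inner products follows [5].

**Claim 2.** One has
$$P_C(aW(s))=P_\Lambda(a)W(s),\quad\forall a\in\mathbb R^3,\ |a|\le1,\ s\ge0,\tag{3.2}$$
$$\|x\|^2\le2\sup_{s\ge0}\langle x,e_0W(s)\rangle,\quad\forall x\in C.\tag{3.3}$$
There is a nonexpansive mapping $T:C\to C$ with $Fix(T)=\{0\}$ and
$$T\big(aW(u(t))\big)=aW(u(t+1)),\quad\forall a\in\Lambda,\ |a|\le1,\ t\ge0.\tag{3.4}$$

*Proof of Claim 2.* We have $\langle aW(s),a'W(s')\rangle=\langle a,a'\rangle\kappa(|s-s'|)$, where $\kappa(s):=\int\omega(\xi)\omega(\xi-s)\,d\xi\ge0$. The function $\kappa$ is nonincreasing on $[0,\infty)$. Indeed, $\omega$ is a mixture of indicators of intervals centered at $1/2$, and the overlap of two such intervals does not increase as one of them is moved away. Also,
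$$0\le\langle a,a'\rangle\le2a_0a_0',\quad\forall a,a'\in\Lambda.\tag{3.5}$$

The vector $a-P_\Lambda(a)$ is orthogonal to $P_\Lambda(a)$ and has nonpositive inner product with every point of $\Lambda$. Hence $(a-P_\Lambda(a))W(s)$ is orthogonal to $P_\Lambda(a)W(s)\in C$ and has nonpositive inner product with every point of $C$. This gives (3.2).

Let $a\in\Lambda$ and $|a|\le1$. By (3.5), the inequality $\langle x,aW(s)\rangle\le2\langle x,e_0W(s)\rangle$ holds when $x$ is one of the points generating $C$, and therefore for all $x\in C$. Since $\|x\|^2\le\sup_{a,s}\langle x,aW(s)\rangle$, we obtain (3.3).

By concavity, $|u(t+1)-u(t'+1)|\le|u(t)-u(t')|$. Thus the rule (3.4) preserves norms and does not decrease inner products, so it is well defined and nonexpansive. Extend it to $\mathcal H$, compose with $P_C$, and restrict to $C$. The resulting mapping $T$ satisfies (3.4) and $T(0)=0$.

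If $T(x)=x$, then $\|x-e_0W(u(t+m))\|\le\|x-e_0W(u(t))\|$ for every integer $m\geq 0$. Hence
$$\langle x,e_0W(u(t))\rangle\le\langle x,e_0W(u(t+m))\rangle\to0\quad(m\to\infty),$$
and $x=0$ by (3.3).

So far $E$ has played no role. Now fix a $G_\delta$ set $E\subseteq[0,1)$. Since $p<1$, the map $\delta\mapsto(1-\delta)^{1-p}$ is a homeomorphism of $[0,1)$ onto $(0,1]$. Apply Lemma 2.3 to the image $E'$ of $E$. Let *stage $j$* be the list $\mathcal N_j$ followed by $j$ copies of $D$. Concatenate the stages into one sequence $N_1,N_2,\dots$, and let $i_j\ge j$ be the index at which stage $j$ begins. Define
$$M(t):=\sum_{i\ge1}g_i(t)N_i.$$
At each $t$ at most one term is nonzero. The matrices $M(t)$ are monotone, $\|M(t)\|\le\mu$, $M(t)\to0$, and $\|M'\|\le\theta^2$ almost everywhere on $[0,\infty)$.

**Claim 3.** There are compact linear operators $F,K$ and a constant $L_1$ such that $K$ is self-adjoint, $\|F\|\le2\mu$, $\langle Fx,x\rangle\ge\langle Kx,x\rangle>0$ for $x\ne0$, and
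$$\big\|F\big(aW(u(t))\big)-(M(t)a)W(u(t))\big\|\le L_1\theta(t)|a|,\quad\forall a\in\mathbb R^3,\ t\ge0.\tag{3.6}$$
The resulting problem satisfies $A_1$–$A_5$ and $B_1$–$B_3$ with $L=1$, and $S=\{0\}$.

*Proof of Claim 3.* For integers $n\ge0$ let $d_n:=\frac\mu2\theta(u^{-1}(n+1))$. Then $0<d_n\le\mu$ and $d_n\to0$. If $[n,n+1)$ meets $[u(t),u(t)+1]$, then $d_n\le\theta(t)$.

Divide each $[n,n+1)$ into finitely many intervals of length at most $d_n$. Let $Q$ be the orthogonal projection that averages a function over each of these intervals. Let $K$ be a direct sum of compact, self-adjoint, positive and injective operators on the spaces $L^2([n,n+1);\mathbb R^3)$, of norm at most $d_n$. Let $\widetilde M$ be multiplication by $M(u^{-1}(\cdot))$, and put
$$F:=Q\widetilde MQ+K.$$
This operator is a direct sum of compact operators whose norms tend to zero, so it is compact. The bounds on $\|F\|$ and $\langle Fx,x\rangle$ follow from those on $M$ and $K$.

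Let $z:=aW(u(t))$. If $u(t)\le u(t')\le u(t)+1$, then
$$\|M(t')-M(t)\|\le\int_t^{t'}\theta^2\le\theta(t)\big(u(t')-u(t)\big)\le\theta(t).$$
Thus $\|\widetilde Mz-M(t)z\|\le\theta(t)|a|$. We also have $\|Kz\|\le\theta(t)|a|$. Poincaré's inequality on each interval of the subdivision gives $\|Qz-z\|\le\|\omega'\|_2\,\theta(t)|a|$. Now (3.6), with $L_1=2\|\omega'\|_2+2$, follows from
$$Fz-M(t)z=Q\widetilde M(Qz-z)+Q\big(\widetilde Mz-M(t)z\big)+M(t)(Qz-z)+Kz.$$

Finally, $f(0,y)=0$, and $f(y,0)=-\langle Fy,y\rangle<0$ for $y\ne0$. So $0$ is the only solution of $EP(C,f)$, $S=\{0\}$, and $A_3$ holds. The function $f(\cdot,y)$ is continuous and concave, which gives $A_4$. The other assumptions hold because $f(x,\cdot)$ is affine, $C$ lies in the unit ball and $\|F\|\le\min\{1,\underline\lambda\}$.

For the rest of the proof, fix $\delta\in[0,1)$ and let $r:=c^{1-p}$. Given an integer $n\ge0$ and a number $\tau\ge0$, put $t_k:=\tau+c(k-n)$ and define a sequence in $\mathbb R^3$ by
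$$a^n:=e_0,\qquad a^{k+1}:=\Phi_k(a^k),\qquad\Phi_k(a):=\delta a+cP_\Lambda\big(a-b_kM(t_k)a\big)\quad(k\ge n).\tag{3.7}$$
The maps $\Phi_k$ are positively homogeneous and send $\Lambda$ into itself. Both $\Phi_k$ and $I-b_kM(t_k)$ are $(1+b_k^2)$-Lipschitz. Consequently,
$$a^k\in\Lambda,\qquad|a^k|\le\Gamma_0,\qquad|a^k-b_kM(t_k)a^k|\le\Gamma_0.\tag{3.8}$$

**Claim 4.** There is a function $\Omega$, with $\Omega(\tau)\to0$ as $\tau\to\infty$, such that for all $n$, $\tau$ and $0<\rho\le1/\Gamma_0$ the points $z^k:=\rho a^kW(u(t_k))\in C$ satisfy
$$\sum_{k\ge n}\|z^{k+1}-\Psi_k(z^k)\|\le\rho\,\Omega(\tau).$$

*Proof of Claim 4.* Write $t:=t_k$ and $\hat a:=P_\Lambda(a^k-b_kM(t)a^k)$. Then $a^{k+1}=a^k+c(\hat a-a^k)$ and $|\hat a-a^k|\le\Gamma_0b_k$. By (3.2), (3.4), (3.6) and (3.8),
$$\big\|\Psi_k(z^k)-\rho\big[\delta a^kW(u(t))+c\,\hat aW(u(t+1))\big]\big\|\le\rho\Gamma_0L_1b_k\theta(t).$$
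The expression in square brackets differs from $a^{k+1}W(u(t+c))$ by
$$a^k\big[\delta W(u(t))+cW(u(t+1))-W(u(t+c))\big]+c(\hat a-a^k)\big[W(u(t+1))-W(u(t+c))\big].$$
The second summand has norm at most $\Gamma_0\|\omega'\|_2\,b_k\theta(t)$. For the first one, monotonicity of $\theta$ gives
$$u(t+1)-u(t)\le\theta(t),\qquad|\delta u(t)+cu(t+1)-u(t+c)|\le\theta(t)-\theta(t+1).$$
By Taylor's formula, its norm is therefore at most
$$\Gamma_0\big(\|\omega''\|_2\,\theta(t)^2+\|\omega'\|_2(\theta(t)-\theta(t+1))\big).$$
Altogether, with a constant $L_2$ independent of $n,\tau,\rho,k$,
$$\|z^{k+1}-\Psi_k(z^k)\|\le\rho L_2\big(b_k\theta(t_k)+\theta(t_k)^2+\theta(t_k)-\theta(t_k+1)\big).$$
Since $\theta$ is nonincreasing,
$$\sum_{k\ge n}\theta(t_k)^2\le\theta(\tau)^2+\frac1c\int_\tau^\infty\theta^2,\qquad\sum_{k\ge n}\big(\theta(t_k)-\theta(t_k+1)\big)\le\lceil1/c\rceil\,\theta(\tau).$$
Both bounds are independent of $n$ and tend to zero. The sum $\sum b_k\theta(t_k)$ is handled by the Cauchy–Schwarz inequality, since $\sum b_k^2<\infty$.

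**Claim 5.** If $\delta\in E$, then $a^k\to0$ for all $n$ and $\tau$. If $\delta\notin E$, then for all sufficiently large $l$ the choice $n=0$, $\tau=R_{i_l}$ gives $\limsup_k|a^k|\ge1/2$.

*Proof of Claim 5.* Put $\sigma:=\tau-cn$, so that $t_k=\sigma+ck$. Call stage $j$ *late* if $R_{i_j}\ge\max\{\tau,|\sigma|\}$ and $\eta_{i_j}\le c$. All but finitely many stages are late. If $i$ belongs to a late stage, then $g_i(\sigma+ck)=0$ for $k<n$, and (2.3) gives
$$|r_i-r|\le\eta_i,\qquad\text{where }r_i:=\sum_{k\ge n}c\,b_kg_i(t_k).\tag{3.9}$$
Let $k_j$ be the first $k\ge n$ with $t_k\ge R_{i_j}$, and let $\Theta_j:=\Phi_{k_{j+1}-1}\circ\dots\circ\Phi_{k_j}$. We first show that, for late $j$,
$$\big|\Theta_j(e_0)-\cos(rh_j(r))\,e_0\big|\le\gamma_j:=2^{1-j}+e^{-jr}+4^{-j}\Gamma_0\sum_kb_k^2.\tag{3.10}$$
Note that $\{\gamma_j\}$ is summable and does not depend on $n$ or $\tau$.

Define $\tilde a^{k_j}:=e_0$ and $\tilde a^{k+1}:=e^{-cb_kM(t_k)}\tilde a^k$ for $k_j\le k<k_{j+1}$. The supports of the $g_i$ are disjoint and ordered. Hence $\tilde a^{k_{j+1}}$ is obtained by applying to $e_0$, in order, the matrices $e^{-r_iN_i}$ of stage $j$. For $s\ge0$ the matrix $e^{-sN_i}$ has norm at most one and is $1$-Lipschitz in $s$. By (3.9) and Lemma 2.3(iii), $\tilde a^{k_{j+1}}$ lies within $2^{-j}+\sum_{i\ge j}\eta_i\le2^{1-j}$ of
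$$e^{-jrD}e^{rh_j(r)X}e_0=\cos(rh_j(r))\,e_0+e^{-jr}\sin(rh_j(r))\,e_1.$$

Next we check that the projection is inactive along $\{\tilde a^k\}$. Consider the angle between $\tilde a^k$ and $e_0$. The matrices $\pm J$ preserve this angle, and $D$ does not increase it while it is acute. The multiples of $X$ increase it by at most $1/4$ in total, by Lemma 2.3(ii) and $r_i\le2$. Since $b_k\|M(t_k)\|\le1/4$ and $1/4+\arcsin(1/4)<\pi/4$, we get $\tilde a^k-b_kM(t_k)\tilde a^k\in\Lambda$. Therefore $\Phi_k(\tilde a^k)=(I-cb_kM(t_k))\tilde a^k$, and
$$|\tilde a^{k+1}-\Phi_k(\tilde a^k)|\le b_k^2\|M(t_k)\|^2\le4^{-j}b_k^2.$$
Lemma 2.1 now yields (3.10).

For late $l$ and $j\ge l$, put $\pi_{l,j}:=\prod_{m=l}^{j-1}\cos(rh_m(r))$. Apply Lemma 2.1 to the maps $\Theta_j$. Using (3.8), (3.10) and homogeneity, we find
$$\big|a^{k_j}-\langle a^{k_l},e_0\rangle\,\pi_{l,j}\,e_0\big|\le\Gamma_0|Da^{k_l}|+\Gamma_0^2\sum_{m\ge l}\gamma_m.\tag{3.11}$$

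Suppose that $\delta\notin E$. Then $\sum_mh_m(r)^2<\infty$, so $\inf_{j\ge l}\pi_{l,j}\to1$ as $l\to\infty$. Take $n=0$ and $\tau=R_{i_l}$ with $l$ large. Then stage $l$ is late, $k_l=0$ and $a^{k_l}=e_0$. If $l$ is large enough, (3.11) gives $|a^{k_j}|\ge1/2$ for all $j\ge l$.

Suppose that $\delta\in E$, and fix any $n,\tau$. Then $\pi_{l,j}\to0$ as $j\to\infty$, for every $l$. When $M(t_k)=g_i(t_k)D$, the vector $a^k-b_kM(t_k)a^k$ lies in $\Lambda$, and so
$$Da^{k+1}=(1-cb_kg_i(t_k))Da^k.$$
Stage $l-1$ ends with $l-1$ copies of $D$. If that stage is late, (3.9) gives $|Da^{k_l}|\le\Gamma_0e^{1-(l-1)r}$. Letting first $j\to\infty$ and then $l\to\infty$ in (3.11), we obtain $a^{k_j}\to0$. Since $|a^k|\le\Gamma_0|a^{k_j}|$ for $k\ge k_j$, it follows that $a^k\to0$.

**Claim 6.** For every $x^0\in C$, the limit $\ell:=\lim_k\|x^k\|$ exists and $0$ is a weak cluster point of $\{x^k\}$. If $\delta>0$, then $x^k\rightharpoonup0$.

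*Proof of Claim 6.* We have $\|T(y^k)\|\le\|x^k-b_kFx^k\|$ and $\|Fx^k\|\le1$. Hence
$$\begin{aligned}\|x^{k+1}\|^2&=\delta\|x^k\|^2+c\|T(y^k)\|^2-\delta c\|x^k-T(y^k)\|^2\\&\le\|x^k\|^2+b_k^2-2cb_k\langle Kx^k,x^k\rangle-\delta c\|x^k-T(y^k)\|^2.\end{aligned}$$
Thus $\|x^k\|^2+\sum_{i\ge k}b_i^2$ is nonincreasing, $\ell$ exists, and the two subtracted terms are summable. Since $\sum b_k=\infty$, we have $K^{1/2}x^k\to0$ along a subsequence. This subsequence is bounded and $K^{1/2}$ is injective, so it converges weakly to $0$.

If $\delta>0$, then $x^k-T(y^k)\to0$. Together with $\|x^k-y^k\|\le b_k$, this gives $x^k-T(x^k)\to0$. By demiclosedness, every weak cluster point lies in $Fix(T)=\{0\}$.

**Claim 7.** If $\delta\in E$, then $x^k\to0$ for every $x^0\in C$. If $\delta\notin E$, then for all large $l$ the sequence issued from
$$\bar x^l:=\Gamma_0^{-1}e_0W(u(R_{i_l}))$$
has no strong limit.

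*Proof of Claim 7.* Let $\delta\in E$ and suppose that $\ell>0$. Let $n$ run through a subsequence with $x^n\rightharpoonup0$. By (3.3), for large $n$ there is $\tau_n\ge0$ such that
$$\langle x^n,e_0W(u(\tau_n))\rangle\ge\ell^2/4.$$
The set $\{e_0W(s):0\le s\le s_0\}$ is compact for each $s_0$, so weak convergence forces $\tau_n\to\infty$.

Fix $0<\rho<\min\{1/\Gamma_0,\ell^2/2\}$, and form the sequence $\{z^k\}$ of Claim 4 for the pair $(n,\tau_n)$. By Claim 5, $z^k\to0$. Lemma 2.1 gives
$$\ell=\lim_{m\to\infty}\|x^m-z^m\|\le\Gamma_n\big(\|x^n-\rho e_0W(u(\tau_n))\|+\rho\,\Omega(\tau_n)\big).$$
Letting $n\to\infty$ along the subsequence, we obtain
$$\ell^2\le\ell^2-\tfrac12\rho\ell^2+\rho^2<\ell^2.$$
This contradiction shows that $\ell=0$.

Let $\delta\notin E$. Take $n=0$, $\tau=R_{i_l}$ and $\rho=1/\Gamma_0$, so that $x^0=\bar x^l=z^0$. By Lemma 2.1 and Claims 4 and 5, for large $l$,
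$$\ell\ge\limsup_k\|z^k\|-\Gamma_0\rho\,\Omega(R_{i_l})\ge\rho\big(\tfrac12-\Gamma_0\Omega(R_{i_l})\big)>0.$$
By Claim 6, the only possible strong limit is $0$. Hence there is none, and the theorem is proved. □

For a fixed starting point, the description is exact without the restrictions $B_1$ and $B_2$.

**Corollary 3.2** *Under the hypotheses of Theorem 3.1, the following are equivalent for a set $E\subseteq[0,1)$:*

*(i) $E$ is a $G_\delta$ set;*

*(ii) $E=E(x^0)$ for some problem satisfying $A_1$–$A_5$, some continuous selections $w_k(x)\in\partial_{\epsilon_k}f(x,\cdot)(x)$, and some $x^0\in C$.*

*Proof.* Claim 1 shows that (ii) implies (i). Conversely, take $C,T,F$ from Theorem 3.1(b). In the Hilbert sum of countably many copies of $\mathcal H$, which is isometric to $\mathcal H$, define
$$\widehat C:=\prod_{l\ge1}2^{-l}C,\qquad\widehat T(x):=\big(2^{-l}T(2^lx_l)\big)_l,\qquad\widehat Fx:=(Fx_l)_l.$$
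The set $\widehat C$ is closed, convex and contained in the unit ball. The mapping $\widehat T$ is nonexpansive, and $\widehat F$ is linear and strictly monotone with $\|\widehat F\|\le2\mu$. As in Claim 3, $A_1$–$A_5$ and $B_1$–$B_3$ hold, with solution set $\{0\}$.

The iteration acts componentwise, and each $\{2^lx^k_l\}_k$ is a sequence (2.2) for the original problem. Start from $x^0:=(2^{-l}\bar x^l)_l$, which does not depend on $\delta$. If $\delta\in E$, every component tends to zero, and $\|x_l^k\|\le2^{-l}$ gives $x^k\to0$. If $\delta\notin E$, some component has no strong limit by Claim 7. □

**Remark 3.3** Theorem 3.1(b) applies to $[0,1)\setminus\{1/2\}$, to every closed set, such as $\{0\}$ or $\{1/2\}$, and to the irrational numbers in $[0,1)$. It also applies to a $G_\delta$ set of measure zero containing all rational weights. In that case every rational weight is good while almost every weight is not. On the other hand, the rational numbers in $[0,1)$ do not form a $G_\delta$ set, by Baire's theorem. By part (a), they are never the set of good weights of a problem satisfying $B_1$–$B_3$ in a separable space.
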